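# Sharp Sample Complexity of Timeout Fitting for Prefix-Cached Language Model Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

Static prefix-cache timeouts can be fitted exactly to a trace by one minimum cut, but finer fitting does not always help on later traffic. We determine how much data the fit needs. There is one timeout for each of $D$ prefix depths, and the data are $n$ independent trace windows. On a uniform grid with $K$ steps, the worst-case normalized regret has order

$$\min\Big\{1,\ \frac1K+\frac{\min\{K,D\}}n+\frac{(\log\min\{n,D\})^{3/4}}{\sqrt n}\Big\}.$$

No method of choosing timeouts improves on the last term. Thus exact optimization over continuous timeouts needs a sample linear in prompt depth, whereas the same solver on $\sqrt n$ grid points is minimax optimal and has a guarantee independent of depth. The proof shows that optimal profiles have bounded variation when measured by storage cost, and uses the dual flow to reduce prefix reuse to a planar discrepancy problem. The results concern sampling error and do not cover workload drift.

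## 1 Introduction

A language-model service saves prefill work by retaining the key–value blocks of earlier prompts, and pays for the time they occupy storage. Gupta [1] showed that the best static timeouts for a given trace can be found by one minimum cut, even when they range over all nonnegative reals. In the experiments of [1], however, the continuous optimum sometimes did worse on held-out requests than the optimum on a 13-point grid.

Prefix reuse gives a reason to expect this. Suppose a request's first hundred blocks were refreshed a moment ago and the rest have been idle for a minute. If the timeout at depth 101 is one second too short, every later block is lost. An exact fit places timeouts at reuse ages seen in training and leaves no margin. Production prompts reach about 16,000 blocks [7], so there are many depths at which to fall short.

We ask how much data the exact optimizer needs, whether another rule can avoid dependence on prompt depth, and whether the training optimum estimates the attainable utility. We answer all three questions up to absolute constants for profiles with one bounded timeout per depth. Write

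$$\rho=\rho(n,D)=\frac{(\log\min\{n,D\})^{3/4}}{\sqrt n}.$$

The contributions are:

1. A bounded-variation property of every optimal profile, and a flow certificate that replaces the prerequisites of a prefix hit by one point in the plane (Lemmas 2 and 3).
2. A regret bound $O(1/K+\min\{K,D\}/n+\rho)$ for the minimum-cut fit, with no assumption on dependence within a window (Theorem 6).
3. Matching lower bounds for every $K$, and a lower bound of order $\rho$ for every learning rule (Proposition 8 and Theorem 10).
4. A sharp $O(\rho)$ bound on the bias of the exact training optimum. It holds even when the profile attaining that optimum has constant regret (Theorem 6 and Proposition 9).

The cache model and its optimizer are from [1]. The exponent $3/4$ comes from classical theorems on random planar matching, which we cite. What is new is the reduction of timeout fitting to those theorems and the resulting rates.

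## 2 Relation to prior work

**Timers and prefix caches.** Timer policies have been optimized for known arrival laws [2] and adapted by stochastic approximation [3]. Anand, Ge and Panigrahi learn rent-or-buy thresholds from samples [4]. None of these rewards involves prefix conjunctions. For prefix caches, Kareto fits group timeouts to logs [5], Shirokikh and Nikolenko place checkpoints using an empirical overlap histogram [6], and Zhang analyzes eviction under a capacity constraint [7].

**The closest formulation.** Gupta [1] reduces the finite-trace problem to maximum closure [8] and proves no out-of-sample guarantee. We know of no later one. Uniform convergence, the usual tool in data-driven algorithm design [9], gives $O(\sqrt{D/n})$ for the exact fit. Combined with the grid representation in Step 3 of Theorem 6, it gives $O(1/K+\sqrt{K/n})$, which is $O(n^{-1/3})$ for the best $K$.

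**Dimension-free learning.** The nearest result of a similar kind is the horizon-free bound of Xie, Ma and Xin for base-stock inventory policies [10]. It rests on uniform convergence over the whole policy class, which cannot hold independently of depth here, by Proposition 8. In stochastic convex optimization, exact empirical minimization can fail where regularization succeeds [11], and optimal values can be easier to estimate than solutions [12]. Our rewards are discontinuous. Like Sabato et al. [13], we first confine the empirical optimum to a smaller class.

**Probabilistic tools.** We use the grid-matching theorem of Leighton and Shor [14] and Shor's lower bound for up-right matching [15]; see also [16]. Routing samples along a flow for the expected instance is familiar from online stochastic matching [17]. Lemma 5 uses the successive slicing behind Tukey's statistically equivalent blocks [18] and is related to logarithm-free bounds for intersection-closed classes [19].

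## 3 Sampling model and exact accounting

A *window* is a trace on $[0,T]$ with at most $B$ requests, each containing at most $D$ blocks. We use the replay rules of [1]. The store is initially empty, and a block identifies its whole prefix. Simultaneous requests all read before any writes. Each access to a block at depth $d$ resets its timeout to $\tau_d$. Pad each window to $B$ requests with empty ones.

The *age* $a_{r,d}>0$ is the time since the last strictly earlier access to block $d$ of request $r$. It is $\infty$ if there is no such access or no such block. An access to a block also accesses its predecessor, so

$$a_{r,1}\le a_{r,2}\le\dots\le a_{r,D}.\tag{1}$$

The indicator of a usable hit is $z_{r,d}(\tau)=\mathbf 1\{a_{r,j}\le\tau_j\text{ for all }j\le d\}$.

The *exposure* $e_{r,d}$ is the time until the block's next strictly later access, or until $T$. It is zero if the block does not exist or occurs in a simultaneous request listed before $r$. With hit rewards $w_{r,d}$ and storage price $\lambda$, the objective of [1], divided by $BD$, is

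$$u(\tau)=\frac1{BD}\sum_{r,d}\big(w_{r,d}\,z_{r,d}(\tau)-\lambda\min\{\tau_d,e_{r,d}\}\big).\tag{2}$$

Choose the time unit so that the largest permitted timeout is 1, and the utility unit so that $w_{r,d},\lambda\in[0,1]$. Section 4.1 treats unbounded timeouts.

A *workload* consists of a known price and an unknown distribution of windows. Write $U=\mathbb Eu=H-C$ for expected reward minus expected cost, and $U^*=\sup_{\tau\in[0,1]^D}U(\tau)$. Then

$$C(\tau)=\frac1D\sum_dc_d(\tau_d),\qquad c_d(t)=\frac\lambda B\,\mathbb E\sum_r\min\{t,e_{r,d}\}.$$

Hats denote the corresponding averages over $n$ independent training windows.

Let $Q_K=\{0,1/K,\dots,1\}$ and $Q_\infty=[0,1]$. The *fit* $\hat\tau$ is any measurably chosen maximizer of $\hat U$ on $Q_K^D$. By [1], a maximizer exists and is computable by one minimum cut, including when $K=\infty$. Its *regret* is $\mathbb E[U^*-U(\hat\tau)]$.

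Throughout, $B\ge3$ and $n,D$ exceed an absolute constant. The constants in $O$, $\lesssim$ and $\asymp$ are absolute. For $F\in\mathbb R^D$, write $\bar F=D^{-1}\sum_dF_d$ and $\operatorname{TV}(F)=\sum_{d<D}|F_{d+1}-F_d|$. The norm $\|\cdot\|$ is the supremum norm on $[0,1]$.

**Lemma 1 (Cost curves).** *The curves $c_d$ are nondecreasing, 1-Lipschitz and zero at zero, and $\sum_{d<D}\|c_{d+1}-c_d\|\le2$. The same holds for $\hat c_d$. The errors $\Delta_d=\|\hat c_d-c_d\|$ satisfy $\mathbb E\Delta_d\le n^{-1/2}$ and $\operatorname{TV}(\Delta)\le4$.*

*Proof.* The first three properties are immediate. Along a request, the exposures are zero on an initial segment, nondecreasing up to its last block, and zero afterward. Hence $d\mapsto\min\{1,e_{r,d}\}$ has variation at most 2. For $t\le1$,

$$|\min\{t,e\}-\min\{t,e'\}|\le|\min\{1,e\}-\min\{1,e'\}|.$$

Averaging gives the variation bounds for $c$ and $\hat c$, and the triangle inequality gives the bound for $\Delta$.

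Finally, $\hat c_d(t)-c_d(t)$ is the integral over $s\in[0,t]$ of the centered sample mean of $(\lambda/B)\sum_r\mathbf 1\{e_{r,d}>s\}\in[0,1]$. At each $s$, that centered mean has expected absolute value at most $n^{-1/2}$. ∎

## 4 Flow certificates and the upper bound

An unrestricted profile may oscillate at every depth. An optimal one cannot do so at much expense.

**Lemma 2 (Bounded variation).** *For every sample, every $K$ and every fit $\hat\tau$, the vector $f_d=\hat c_d(\hat\tau_d)$ satisfies $\operatorname{TV}(f)\le7$.*

*Proof.* Put $\tau'_d=\min\{\hat\tau_d,\hat\tau_{d+1}\}$ for $d<D$, and $\tau'_D=\hat\tau_D$. This profile lies in $Q_K^D$. Suppose a request has $\ell$ usable blocks under $\hat\tau$. For $d<\ell$ we have $a_{r,d}\le\hat\tau_d$ and, by (1), $a_{r,d}\le a_{r,d+1}\le\hat\tau_{d+1}$. The request therefore loses at most one hit under $\tau'$, and $\hat H(\hat\tau)-\hat H(\tau')\le1/D$.

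By optimality, the storage saved is no greater than this loss:

$$\sum_{d<D}\big(\hat c_d(\hat\tau_d)-\hat c_d(\hat\tau_{d+1})\big)_+\le1.$$

Lemma 1 now gives $\sum_{d<D}(f_d-f_{d+1})_+\le3$. Since $f\in[0,1]^D$, its upward variation is at most 4. ∎

A *lookup* consists of a random window and an independent uniform pair $(r,x)\in[B]\times[D]$. Declare it *active* with probability $w_{r,x}$. Let $Z_\tau$ be the event that it is active and $z_{r,x}(\tau)=1$. Writing $P$ for the law of a lookup, we have $P(Z_\tau)=H(\tau)$.

**Lemma 3 (Flow certificate).** *By a randomized rule that does not depend on $\tau$, some active lookups can be declared free, and some other active lookups given a mark $(Y,V)\in[D]\times[0,1]$, so that:*

1. *$P(\text{free})\le U^*$.*
2. *The subprobability law of the mark is dominated by the uniform law on $[D]\times[0,1]$.*
3. *For every $\tau\in[0,1]^D$, each lookup in $Z_\tau$ is free or has a mark with $V\le c_Y(\tau_Y)+1/n$.*

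*Proof.* The *type* of an active lookup with $a_{r,x}\le1$ is the set of cells

$$\{(d,k)\in[D]\times[n]:\ d\le x,\ (k-1)/n<a_{r,d}\}.$$

Other lookups have no type and belong to no $Z_\tau$. Build a finite network as follows. Join a source to each type, with capacity equal to its probability. Join each type to its cells with infinite capacity. Join cell $(d,k)$ to a sink with capacity $[c_d(k/n)-c_d((k-1)/n)]/D$.

Let $p$ be the total source capacity, and consider a finite cut. The union of its source-side types has the form $\{(d,k):k/n\le\tau_d\}$ for some $\tau\in Q_n^D$. All these cells are on the source side, and all lookups of these types lie in $Z_\tau$. The cut thus has capacity at least $p-H(\tau)+C(\tau)\ge p-U^*$. A maximum flow consequently leaves at most $U^*$ of the source capacity unused.

Send a typed lookup to each of its cells with probability equal to the flow on that arc divided by the probability of its type. With the remaining probability, declare it free. If it is sent to $(d,k)$, set $Y=d$ and draw $V$ uniformly from $[c_d((k-1)/n),c_d(k/n)]$.

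This gives property 1, and the sink capacities give property 2. If the lookup is in $Z_\tau$ and is sent to $(d,k)$, then $(k-1)/n<a_{r,d}\le\tau_d$. Hence $V\le c_d(k/n)\le c_d(\tau_d)+1/n$. ∎

We need two sampling estimates, proved in the appendices. Let $P_n$ be the empirical measure of $n$ independent observations, and put

$$\mathcal F=\{F\in[0,1]^D:\operatorname{TV}(F)\le12\},\qquad A_F=\{\text{marked, with }V\le F_Y\}.$$

**Lemma 4 (Planar discrepancy).** *(a) If the law of the mark is dominated by the uniform law, then $\mathbb E\sup_{F\in\mathcal F}|P_n(A_F)-P(A_F)|\lesssim\rho(n,D)$.*

*(b) If every observation has a uniform mark, then $\mathbb E\sup_F[P_n(A_F)-\bar F]\gtrsim\rho(n,D)$, where $F$ ranges over nondecreasing vectors in $[0,1]^D$.*

**Lemma 5 (Unions of threshold events).** *Fix real random variables $\xi_1,\dots,\xi_k$ and a finite family $\mathcal G$ of events. Let $S$ range over the events $G\cap\bigcup_j\{\xi_j>t_j\}$ with $G\in\mathcal G$ and $t\in\mathbb R^k$. Then*

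$$\mathbb E\sup_S\,[P(S)-4P_n(S)]\le\frac{10k+4\log|\mathcal G|}n.$$

For an event $A$ about lookups, let $\hat P(A)$ be the average over the training windows of its conditional probability given the window. Thus $\hat P(Z_\tau)=\hat H(\tau)$. Drawing one lookup from each training window gives an independent sample whose empirical measure has conditional mean $\hat P$. By Jensen's inequality, Lemmas 4(a) and 5 hold with $\hat P$ in place of $P_n$. The same reasoning applies to Lemma 5 with the depth $x$ held fixed.

**Theorem 6 (Value and regret).** *For every workload and every $K\in\{1,2,\dots,\infty\}$,*

$$U^*-\frac1K\le\mathbb E\hat U(\hat\tau)\le U^*+O(\rho),\tag{3}$$

$$\mathbb E[U^*-U(\hat\tau)]\lesssim\frac1K+\frac{\min\{K,D\}}n+\rho.\tag{4}$$

*Proof.* Rounding a fixed profile up to $Q_K$ loses no hit and costs at most $1/K$. This proves the left side of (3).

*Step 1: cover the hits by a simple event.* Let $m=\lceil\sqrt n\rceil$ and $F^0_d=\min\{1,f_d+\Delta_d+1/n\}$. Lemmas 1 and 2 give $\operatorname{TV}(F^0)\le11$. Fix a partition of $[D]$ into at most $m$ intervals of size at most $\lceil D/m\rceil$. On each interval, replace $F^0$ by its maximum, rounded up to a multiple of $1/m$. Call the result $F$.

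Taking maxima does not increase variation, and rounding adds at most 1, so $F\in\mathcal F$. In each interval, taking the maximum raises at most $D/m$ entries, each by at most the variation in that interval. Therefore

$$\bar F\le\overline{F^0}+12/m\le\hat C(\hat\tau)+\bar\Delta+13/\sqrt n.\tag{5}$$

The first value and the increments of $mF$ between intervals are at most $m$ integers, with total absolute value at most $13m$. Hence $F$ belongs to a deterministic set $\mathcal N$ with $\log|\mathcal N|=O(m)$.

Put $G_F=\{\text{free}\}\cup A_F$. Lemma 3 gives $Z_{\hat\tau}\subseteq G_F$ and $P(G_F)\le U^*+\bar F$. Define

$$\Gamma=\sup_{F'\in\mathcal F}|\hat P(G_{F'})-P(G_{F'})|.$$

The free lookups form one fixed event, disjoint from every $A_{F'}$. Lemma 4(a) therefore gives $\mathbb E\Gamma\lesssim\rho$.

*Step 2: the cover is nearly exact on the sample.* Let $S=G_F\setminus Z_{\hat\tau}$. Then

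$$\hat H(\hat\tau)+\hat P(S)=\hat P(G_F)\le U^*+\bar F+\Gamma.$$

Using (5) and taking expectations,

$$\mathbb E\hat U(\hat\tau)+\mathbb E\hat P(S)\le U^*+O(\rho).$$

This proves the right side of (3). With the left side of (3), it also gives

$$\mathbb E\hat P(S)\le1/K+O(\rho).\tag{6}$$

*Step 3: the cover is nearly exact in the population.* Fix $x$. All lookups in $G_F$ are active, so $S=G_F\cap\{z_{r,x}(\hat\tau)=0\}$. The miss event $\{z_{r,x}(\tau)=0\}$ is the union of the at most $D$ threshold events $\{\min\{a_{r,d},2\}>\tau_d\}$, $d\le x$.

For finite $K$ and $\tau\in Q_K^D$, it is also a union of $K+1$ threshold events. For $0\le k\le K$, define

$$p_k=\min\{d:a_{r,d}>k/K\},\qquad h_k=\max\{d\le x:\tau_d\le k/K\},$$

with default values $D+1$ and $0$. A miss occurs exactly when $\tau_d\le k/K<a_{r,d}$ for some $k$ and some $d\le x$. By (1), this means that $p_k\le h_k$ for some $k$. The variables $p_k$ do not depend on $\tau$.

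Apply Lemma 5 to the shorter representation, with $\mathcal G=\{G_{F'}:F'\in\mathcal N\}$, and average over $x$. This gives

$$\mathbb EP(S)\le4\,\mathbb E\hat P(S)+O\Big(\frac{\min\{K,D\}+m}n\Big).\tag{7}$$

Finally,

$$U(\hat\tau)=P(G_F)-P(S)-C(\hat\tau)\ge\hat U(\hat\tau)-\Gamma-\bar\Delta-P(S).$$

Taking expectations and using (3), (6) and (7) proves (4). ∎

The flow of Lemma 3 is used only in the analysis. The algorithm remains one minimum cut on the training data.

### 4.1 Removing the timeout cap

**Corollary 7 (Unbounded timeouts).** *Suppose rewards lie in $[0,1]$, $\lambda>0$, and requests within a window have distinct timestamps. Fit on the uniform grid with $\lceil\sqrt n\rceil$ steps from $0$ to $(\log n)/\lambda$. The regret against all profiles in $\mathbb R_+^D$ is $O(\rho\log n)$.*

*Proof.* Rescale time so that $\lambda=1$, and put $\Lambda=\log n$. As in randomized ski rental [20], draw a cap $t\in[0,\Lambda]$ with $\Pr(t\le s)=e^{s-\Lambda}$. Truncate a given profile at $t$.

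By (1), a usable hit of age $a\le t$ remains usable. A hit of age $a>t$ is lost, but the storage charge on the gap preceding it falls by $a-t$. Distinct hits have distinct gaps, and no charge increases. The expected net loss per hit is at most

$$\Pr(t<a)-\int_0^a\Pr(t\le s)\,ds\le e^{-\Lambda}=1/n.$$

Thus capping timeouts at $\Lambda$ costs at most $1/n$. Now measure both time and utility in units of $\Lambda$ and apply Theorem 6. ∎

## 5 Lower bounds and the best grid

The constructions use unit rewards, $\lambda=1$ and $B=3$. For larger $B$, take $\lfloor B/3\rfloor$ copies of each window on disjoint blocks. This changes normalized utilities by a factor in $[3/5,1]$.

Put $\alpha=1/8$ and $L=\lfloor D/2\rfloor$. For $q\in(\alpha,2\alpha]$, the window $W(y,q,\ell)$ has horizon $2\alpha$ and three requests along one path:

- all $D$ blocks at time $2\alpha-q$;
- the first $y-1$ blocks at time $\alpha$;
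- the first $y-1+\ell$ blocks at time $2\alpha$.

Its finite ages are at most $\alpha$ at depths less than $y$, and equal $q$ at the other depths. Each depth costs at most $2\alpha=1/4$ in storage. If all timeouts are at least $\alpha$, then

$$3D\,u(\tau)=(y-1)(2-q)+\#\Big\{x\in[y,y+\ell):\min_{y\le d\le x}\tau_d\ge q\Big\}-\sum_{d\ge y}\min\{\tau_d,q\}.\tag{8}$$

Call $W(1,2\alpha,0)$ the *idle window* and $W(m+1,2\alpha,D-m)$ the *anchor at $m$*. The anchor's last request has ages $\sigma_d=\alpha$ for $d\le m$ and $\sigma_d=2\alpha$ for $d>m$. If the anchor has probability $1/3$, replacing $\tau$ by the coordinatewise maximum $\tau\vee\sigma$ cannot lower $U$. Indeed, each raised depth gains an anchor hit worth $1/3$ and costs at most $1/4$.

**Proposition 8 (Coarse and fine grids).** *(a) For finite $K$, some workload gives every profile in $Q_K^D$ regret at least $1/(6K)$.*

*(b) If $K\le\infty$ and $k=\min\{K,D,n\}\ge16$, some workload gives the fit regret $\Omega(k/n)$, however ties are broken.*

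*Proof.* (a) Take horizon 1, and request the same $D$ blocks at times $0$ and $1/(4K)$. The constant timeout $1/(4K)$ earns $1-1/(2K)$ per depth. A grid profile pays at least $1/K$ at each depth where it scores a hit, so it earns at most $1-1/K$ per depth.

(b) Let $m=\lfloor k/16\rfloor$, and choose points $s_1<\dots<s_m$ of $Q_K$ in $(\alpha,2\alpha)$. Choose $0<\eta\le1/(16n)$ with $s_j+\eta<s_{j+1}$ for all $j$, where $s_{m+1}=2\alpha$. Use the following workload.

| Window | Probability |
|---|---|
| Anchor at $m$ | $1/3$ |
| Common window $W(j,s_j,L)$, for each $j\le m$ | $1/(3m)$ |
| Rare window $W(j,s_j+\eta,L)$, for each $j\le m$ | $1/n$ |
| Idle window | $1/3-m/n>1/4$ |

Let $\tau^\circ_j=s_j+\eta$ for $j\le m$, and $\tau^\circ_d=2\alpha$ for $d>m$. For any $\tau$, the profile $\tau\vee\tau^\circ$ makes every block of finite age usable. Compare it with $\tau$, before normalization:

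- Raising a depth $d>m$ costs at most $1/4$ and gains an anchor hit worth $1/3$.
- Raising a depth $j\le m$ with $\tau_j<s_j$ costs at most $1/4$. It gains $L$ hits in common window $j$, worth $L/(3m)\ge1/3$.
- Each other raised depth costs at most $2\eta$.

In addition, every $j\le m$ with $\tau_j\le s_j$ gains $L$ hits in rare window $j$. Hence

$$3D\,[U^*-U(\tau)]\ge\frac Ln\,\#\{j\le m:\tau_j\le s_j\}-2m\eta.\tag{9}$$

Suppose the sample contains an idle window but not rare window $j$. All finite training ages at depth $j$ are then at most $s_j$, and $\hat c_j$ is strictly increasing on $[0,2\alpha]$. Since $s_j\in Q_K$, every fit has $\hat\tau_j\le s_j$. This event has probability at least $(1-1/n)^n-(3/4)^n\ge1/4$. By (9), the regret is at least $Lm/(24Dn)\gtrsim k/n$. ∎

For $K=\infty$ and $n\le D$, the exact fit therefore has constant regret. The horizon in (b) is $1/4$, so the timeout cap plays no part in this failure.

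**Proposition 9 (Optimism of the training value).** *For each $D$ there is a workload such that, for every sample size $N$ above an absolute constant,*

$$\mathbb E\max_{\tau\in[0,1]^D}\hat U(\tau)-U^*\gtrsim\rho(N,D).$$

*Proof.* With probability $1/3$ each, use the anchor at $L$, the idle window, or a random probe. To generate a probe, draw $y\in[L]$, $q\in(\alpha,2\alpha]$ and $\omega\in[0,1]$ independently and uniformly. Use $W(y,q,L)$ if $\omega\le\theta(y,q)$, and $W(y,q,0)$ otherwise, where

$$\theta(y,q)=\alpha+\frac yL(2\alpha-q)\in[\alpha,2\alpha].$$

Because of the anchor, the supremum $U^*$ may be taken over profiles with $\tau_d\in[\alpha,2\alpha]$ for $d\le L$ and $\tau_d=2\alpha$ for $d>L$. The count in (8) is at most $\ell\,\mathbf 1\{q\le\tau_y\}$, with equality when $\tau$ is nondecreasing. On this set of profiles,

$$9D\,U(\tau)\le\text{const}+\sum_{d\le L}\int_\alpha^{\tau_d}\Big[\frac{\theta(d,t)}\alpha-1-\frac dL\cdot\frac{2\alpha-t}\alpha\Big]dt,$$

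again with equality for nondecreasing $\tau$. The three terms are probe reward, idle storage and probe storage, and they cancel. Thus every nondecreasing $F\in[0,1]^L$ gives an optimal profile $\tau^F$, with $\tau^F_d=\alpha(1+F_d)$ for $d\le L$. Consequently

$$\max\hat U-U^*\ge\sup_F(\hat H-H)(\tau^F)-\bar\Delta.\tag{10}$$

Tag the probes with $\omega\le\alpha$. A window is tagged with probability $\pi=\alpha/3$. Given that it is tagged, $(Y,V)=(y,q/\alpha-1)$ is uniform on $[L]\times[0,1]$, and its normalized reward under $\tau^F$ is

$$\frac{2(y-1)+L\,\mathbf 1\{V\le F_Y\}}{3D}.$$

Let $J$ count the tagged windows, and let $P_J$ be the empirical measure of their points. Condition on the tags and the tagged windows. The conditional mean of $(\hat H-H)(\tau^F)$ is the sum of

$$\frac L{3D}\cdot\frac JN\,[P_J(A_F)-\bar F],$$

a mean-zero term that does not depend on $F$, and a term of absolute value at most $|J/N-\pi|$. By Jensen's inequality, the right side of (10) has expectation at least

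$$\frac L{3D}\,\mathbb E\Big[\frac JN\sup_F\big(P_J(A_F)-\bar F\big)\Big]-\frac2{\sqrt N}.$$

The supremum is nonnegative, and $J\ge\pi N/2$ with probability at least $1/2$. By Lemma 4(b), the first term is $\Omega(\rho(N,D))$. It absorbs the second once $N$ and $D$ exceed an absolute constant. ∎

**Theorem 10 (Sharp rates).** *Over all possibly randomized rules that map $n$ windows to a timeout profile, the minimax regret is $\Theta(\rho(n,D))$. For every $K\le\infty$ and every tie-breaking rule, the worst-case regret of the fit is*

$$\Theta\Big(\min\Big\{1,\ \frac1K+\frac{\min\{K,D\}}n+\rho(n,D)\Big\}\Big).$$

*In particular, $K=\lceil\sqrt n\rceil$ is minimax optimal up to an absolute factor.*

*Proof.* The upper bounds follow from Theorem 6 and $|U|\le1$.

For the minimax lower bound we use the standard device of a random finite population. Let $U_0$ be the utility of the workload in Proposition 9. Draw $N=Mn$ windows from that workload, where $M$ is an integer constant chosen below. Take the uniform distribution on these $N$ windows as the true workload. By Proposition 9, its optimum satisfies

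$$\mathbb EU^*\ge U_0^*+\kappa_1\rho(Mn,D)\ge U_0^*+\kappa_1\rho/\sqrt M$$

for an absolute $\kappa_1>0$.

The learner sees the windows at $n$ independent uniform indices and returns $\tilde\tau$. Extend the drawn indices to a set $I$ of size $n$, without looking at the windows. The windows outside $I$ are independent of $\tilde\tau$, so each has expected utility at most $U_0^*$. Applying (3) with $K=\infty$ to the windows in $I$ gives

$$\mathbb EU(\tilde\tau)\le\frac1M(U_0^*+\kappa_2\rho)+\Big(1-\frac1M\Big)U_0^*$$

for an absolute $\kappa_2$. The average regret is thus at least $(\kappa_1/\sqrt M-\kappa_2/M)\rho$. For large $M$ the coefficient is positive, and some realization of the workload has at least this regret.

This bound applies in particular to the fit. Proposition 8 supplies the other two terms. When $K<16$, the middle term is already $O(\rho)$. ∎

For small $\varepsilon$, the exact fit therefore needs

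$$\Theta\big(D/\varepsilon+\varepsilon^{-2}\log^{3/2}\min\{D,1/\varepsilon\}\big)$$

windows to guarantee regret $\varepsilon$. The $\sqrt n$-step grid removes the term $D/\varepsilon$.

Restricting to the coherent (nonincreasing) profiles of [1] cannot replace the grid. Take the anchor at $L$ with probability $1/3$ and the idle window otherwise. A coherent profile with $\tau_{L+1}\ge2\alpha$ wastes $2\alpha L/3$ in storage relative to $\sigma$. Any other coherent profile lies below $\sigma$ at $D-L$ or more depths and loses at least $1/12$ at each. Both losses remain constant after normalization.

## 6 Practical use and limitations

The results separate two uses of the minimum-cut solver. For estimating the utility that static retention can attain, the exact optimum has bias $O(\rho)$ at any depth. For choosing a profile to deploy, the worst-case guarantee is best when the grid has about $\sqrt n$ steps. Depths need not be merged into bands, because the grid fit already competes with every banded profile.

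The windows must be independent and identically distributed. They may be separate periods or sessions with disjoint blocks. Regret is normalized by $BD$, so the bounds are less informative when typical windows are much smaller than the largest. The constants have not been optimized, and we do not know whether the extra logarithm in Corollary 7 is necessary.

We report no experiments. The study in [1] combines depth bands with prefix groups and uses a chronological split. Proposition 8 shows that exact fitting can fail without any drift, but it does not identify the cause of the losses measured there.

## 7 Conclusion

Fitting one timeout per depth exactly can require a sample linear in prompt length, because a single short timeout discards the rest of a prefix. A grid of about $\sqrt n$ points removes this dependence and attains the best possible rate. Monotone reuse ages force optimal cost profiles to have bounded variation, and the dual flow turns prefix hits into points under such a profile. The remaining error has the same order as planar matching discrepancy.

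## Appendix A: Proof of Lemma 4

We use three published results.

- **Grid matching [14].** If $n$ is a square, $n$ independent uniform points in the unit square can be matched bijectively to the centers of its $n$ equal subsquares so that the longest edge has expected length $O(n^{-1/2}\log^{3/4}n)$.
- **Up-right matching [15].** Give $n$ independent uniform points $X_i$ independent fair signs $\epsilon_i$. A maximum matching of negative points to positive points above and to their right leaves $\Omega(\sqrt n\log^{3/4}n)$ points unmatched in expectation.
- **Strong approximation [21].** The uniform empirical process $\mathbb G_n$ on $[0,1]$ can be coupled with a Brownian bridge $\mathbb B$ so that $\mathbb E\|\mathbb G_n-\mathbb B\|=O(n^{-1/2}\log n)$.

First suppose the marks are uniform. Write $\nu_n=P_n-P$, and define

$$a_n=\sqrt n\,\mathbb E\sup_{F\in\mathcal F}|\nu_n(A_F)|,\qquad b_n=\sqrt n\,\mathbb E\sup_{F\text{ nondecreasing}}\nu_n(A_F).$$

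Spread each depth uniformly over a column of width $1/D$. The marks become uniform points in the square, and $A_F$ becomes the region under a step function.

**An upper bound in terms of $n$.** Discarding at most $2\sqrt n$ points changes $a_n$ by $O(1)$, so assume $n$ is a square. Let $\delta$ be the longest grid-matching edge plus the diameter of a subsquare. For $F\in\mathcal F$, the graph of $F$, including its vertical segments, is a curve of length at most 13. A subsquare and its matched point lie on the same side of this curve unless the subsquare is contained in its $2\delta$-neighborhood. That neighborhood has area $O(\delta)$. Hence $a_n\lesssim\log^{3/4}n$.

**A lower bound in terms of $n$.** Let $A$ range over subsets of the square that are closed under moving down and to the right. The deficiency form of Hall's theorem and reflection turn the up-right matching bound into

$$\mathbb E\sup_A\sum_i\epsilon_i\mathbf 1_A(X_i)\gtrsim\sqrt n\log^{3/4}n.$$

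By desymmetrization [22], the left side is at most $2n\,\mathbb E\sup_A|\nu_n(A)|+\sqrt n$. Complementation followed by a half-turn preserves the class. So $\sup_A\nu_n(A)$ and $\sup_A(-\nu_n(A))$ have the same law. Both are nonnegative, and each therefore has at least half the expectation of $\sup_A|\nu_n(A)|$.

Every $A$ is contained in a set $A_F$, with $F$ nondecreasing, whose area is larger by at most $1/D$. Thus, for an absolute $\kappa>0$,

$$b_n\ge\kappa\log^{3/4}n-1-\sqrt n/D.$$

**Dependence on $D$.** Let $n_1=\lceil D^2\log D\rceil$. For $n\le n_1$ we have $\log n\asymp\log\min\{n,D\}$ and $\sqrt n/D\lesssim\sqrt{\log n}$. Both claims follow in this range.

For $n>n_1$, lay the columns end to end by the map $(Y,V)\mapsto(Y-1+V)/D$. Then

$$\sqrt n\,\nu_n(A_F)=\sum_d\Big[\mathbb G_n\Big(\frac{d-1+F_d}D\Big)-\mathbb G_n\Big(\frac{d-1}D\Big)\Big].$$

Replacing $\mathbb G_n$ by $\mathbb B$ changes $a_n$ and $b_n$ by $O(Dn^{-1/2}\log n)$, and gives quantities independent of $n$. Hence $a_n$ and $b_n$ differ from $a_{n_1}$ and $b_{n_1}$ by $O(\sqrt{\log D})$. Both are therefore of order $\log^{3/4}D$.

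**Dominated marks.** Let $\mu$ be the subprobability law of the mark. Give each unmarked observation an auxiliary point drawn from the normalized difference between the uniform law and $\mu$. The resulting $n$ points are independent and uniform. By symmetrization, the expectation in (a) is at most twice the expected absolute Rademacher supremum for the marked points. By contraction [22], including the auxiliary points cannot decrease that quantity. Desymmetrization then bounds the expectation by $(4a_n+2)/\sqrt n\lesssim\rho$. ∎

## Appendix B: Proof of Lemma 5

Append an independent uniform variable to each observation and use it to break ties in every $\xi_j$. Fix $G\in\mathcal G$ and nonnegative integers $i_1,\dots,i_k$. For $j=1,\dots,k$ in turn, remove from what remains of $G$ the smallest upper segment, in the order of $\xi_j$, that has probability $4i_j/n$. Discard the tuple if too little probability remains. Let $E(G,i)$ be the union of the removed slices. These sets do not depend on the sample.

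Given $S=G\cap\bigcup_j\{\xi_j>t_j\}$, choose each $i_j$ in turn as large as possible subject to slice $j$ lying in $\{\xi_j>t_j\}$. After step $j$, the unremoved part of $G\cap\{\xi_j>t_j\}$ has probability less than $4/n$. Thus $E=E(G,i)$ satisfies $E\subseteq S$ and $P(S\setminus E)\le4k/n$. With $s=\sum_ji_j$ and $N_E=nP_n(E)$,

$$P(S)-4P_n(S)\le\frac{4k}n+\frac4n(s-N_E).\tag{11}$$

For fixed $(G,i)$, the count $N_E$ is binomial with mean $4s$. Therefore

$$\mathbb Ee^{s-N_E}\le\exp\big(s-4s(1-e^{-1})\big)\le4^{-s}.$$

At most $2^{s+k}$ tuples have sum $s$. Jensen's inequality gives

$$\mathbb E\max_{G,i}(s-N_E)\le\log\Big(|\mathcal G|\sum_{s\ge0}2^{s+k}4^{-s}\Big)=\log|\mathcal G|+(k+1)\log2.$$

Substitution in (11) proves the lemma. ∎
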